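# Guaranteed Gains from Branching on the Semidefinite Relaxation of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the actual error of the semidefinite programming (SDP) relaxation of a ReLU network a partition of the input set is guaranteed to remove. For one hidden layer, we compute this fraction exactly for every partition into convex parts. It is independent of the width and of the size of the weights. Of the error that can be removed by branching on a given set of coordinates, a uniform grid with $q$ intervals per coordinate leaves the fraction $1/\sqrt q$ in the worst case. The Chebyshev grid leaves $\sin(\pi/2q)$, and no network-independent partition of the same size does better, whatever the shape of its parts. We then let the partition depend on the network. We bound the error in terms of the dual multipliers of the unpartitioned SDP, and construct networks that approach this bound on all parts simultaneously. This yields a branching scheme that is asymptotically worst-case optimal, including its leading constant. Along one coordinate it leaves $(\beta+o(1))/q$, where $\beta=1.1996\ldots$ solves $\beta\tanh\beta=1$. The results extend to differences of input-convex networks of any depth. In contrast, fixed partitions guarantee nothing for the linear programming relaxation, and no partition guarantees anything for general networks with two hidden layers.

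## 1 Introduction

Certifying a ReLU network against bounded input perturbations is NP-hard (Katz et al., 2017), so verifiers solve convex relaxations. Two standard choices are the linear programming (LP) relaxation of Ehlers (2017) and the SDP relaxation of Raghunathan et al. (2018). When a relaxation is too loose, one partitions the input set and solves it again on each part.

Anderson et al. (2025) studied how to choose this partition. For the SDP, they proved that partitioning never increases the error, and that equally spaced cuts along a coordinate minimize an upper bound on the "rank-1 gap" of the solution. They left open the design of general-form partitions that minimize the actual error. Their experiments report the percentage improvement due to branching, but their theory gives no positive lower bound on any such percentage.

This suggests the question of the present paper: *what percentage of the actual relaxation error is a partition guaranteed to remove, and which partition has the best guarantee?*

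### 1.1 Earlier Work on Branching Points

Ma and Sojoudi (2021) strengthen the same SDP with secant cuts. They show that equal spacing minimizes the area between a parabola and its secants, and they prove monotonicity and asymptotic exactness. In global optimization, branching points have been chosen by volume (Speakman and Lee, 2018) and by search (Dey et al., 2025), and dual variables have been used to select branching inequalities (Park and Boyd, 2018). Convergence-order analyses bound the error by a problem-dependent constant times a power of the box diameter (Kannan and Barton, 2018).

Chebyshev grids and the arccosine metric are classical in approximation theory (Dubiner, 1995). They approximate the maximum of a polynomial with an error relative to its range (Piazzon and Vianello, 2018). To our knowledge, no earlier result bounds the error of the partitioned ReLU SDP by a fixed fraction, less than one, of the unpartitioned error.

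### 1.2 Contributions

We measure a partition along $s$ coordinates by its *residual ratio*, the fraction of the removable error that it leaves behind. When all coordinates may be split, the removable error is the whole relaxation error.

1. We bound the residual ratio by an explicit function of the dual multipliers, and prove that this bound is tight on all partitions simultaneously.
2. We determine the following worst-case ratios. The optima are over all partitions into convex parts.

   | Partition with $q^s$ parts | Worst-case residual ratio |
   |---|---|
   | Uniform grid | $1/\sqrt q$ |
   | Best network-independent partition (Chebyshev grid) | $\sin(\pi/2q)$ |
   | Best network-dependent partition | $(\beta_s+o(1))/q$, with $\beta_s$ given in (6) |

3. We show that $2^s$ parts always remove at least $1-1/\sqrt2>29\%$ of the removable error. This percentage is optimal, and with $2^s-1$ parts no positive percentage can be guaranteed.
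4. We extend the results to a universal class of deep networks, and give counterexamples for general deep networks and for the LP.

Optimality is meant in the worst case over networks. We do not compute the best partition of each individual network.

### 1.3 Outline

Section 2 defines the residual ratio. Section 3 proves the dual bound and states its tightness. Section 4 derives the branching schemes, Section 5 treats deeper networks and the LP, and Section 6 describes the implementation. Section 7 concludes. The two longer proofs are in the appendices.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the element-wise product, and $t_+=\operatorname{ReLU}(t)$. Positive semidefinite matrices are viewed as Gram matrices of vectors in a Euclidean space of sufficiently large dimension. This space has a distinguished unit vector $e$, and $\bar U=\langle U,e\rangle$ is called the *mean* of a vector $U$.

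## 2 Problem Statement

### 2.1 Network, Uncertainty, and Partitions

Until Section 5, the network has one hidden layer. With the cost vector $c$ included, it computes
$$f(x)=\sum_{i=1}^m c_i\operatorname{ReLU}(a_i(x)),\qquad a_i(x)=w_i^\top x+b_i .$$
The input uncertainty set is a box. The SDP below is invariant under coordinate-wise affine changes of variables, so we take $\mathcal X=[-1,1]^n$. The goal is to bound $\phi^*=\max_{\mathcal X}f$ from above.

Fix a set $S$ of $s\ge1$ input coordinates on which branching is allowed. The case $s=1$ is the coordinate-wise setting of Anderson et al. (2025).

**Definition 1 (Partition along $S$).** A *part* is a nonempty compact convex set $\mathcal Y\subseteq[-1,1]^S$, identified with $\{x\in\mathcal X:x_S\in\mathcal Y\}$. A *$p$-part partition* is a family of at most $p$ parts that covers $\mathcal X$.

Our lower bounds thus allow overlapping parts. Our constructions use boxes with disjoint interiors.

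### 2.2 SDP Relaxation of the Network

Let $[l,u]$ be the bounding box of a part $\mathcal Y$, and let $W$ have rows $w_i^\top$. The SDP value $\hat\phi(\mathcal Y)$ is the maximum of $c^\top P_z$ subject to
$$P=\begin{bmatrix}1&P_x^\top&P_z^\top\\P_x&P_{xx}&P_{xz}\\P_z&P_{xz}^\top&P_{zz}\end{bmatrix}\succeq0,\qquad P_x\in\mathcal Y,\qquad P_z\ge0,\qquad P_z\ge WP_x+b,$$
$$\operatorname{diag}(P_{zz})=\operatorname{diag}(WP_{xz})+b\odot P_z,\qquad \operatorname{diag}(P_{xx})\le(l+u)\odot P_x-l\odot u .$$
For a partition $\mathcal P$, let $\hat\phi(\mathcal P)=\max_{\mathcal Y\in\mathcal P}\hat\phi(\mathcal Y)$.

Write $P$ as the Gram matrix of vectors $e,X_k,Z_i$, and decompose $X_k=x_ke+F_k$ with $F_k\perp e$. Set
$$a_i(X)=\sum_kw_{ik}X_k+b_ie,\qquad \sigma_k(x)=\sqrt{(u_k-x_k)(x_k-l_k)} .$$
The function $\sigma_k$ depends on the part, and always satisfies $\sigma_k(x)^2\le1-x_k^2$ there. The next lemma restates the geometry described by Raghunathan et al. (2018) and Zhang (2020); see also the absolute-split formulation of Chiu et al. (2026).

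**Lemma 2 (Vector form).** *The value $\hat\phi(\mathcal Y)$ is the maximum of*
$$V(x,F)=\sum_{c_i>0}\frac{c_i}{2}\big(a_i(x)+\|a_i(X)\|\big)+\sum_{c_i<0}c_i\operatorname{ReLU}(a_i(x))\tag{1}$$
*over $x\in\mathcal Y$ and $\|F_k\|\le\sigma_k(x)$, $k=1,\dots,n$. The function $V$ is convex in $F$, and $V(x,0)=f(x)$.*

*Proof.* The quadratic input constraints read $\|F_k\|\le\sigma_k(x)$. The constraints of neuron $i$ read $\bar Z_i\ge\operatorname{ReLU}(a_i(x))$ and $\|2Z_i-a_i(X)\|=\|a_i(X)\|$. Hence
$$\operatorname{ReLU}(a_i(x))\le\bar Z_i\le\tfrac12\big(a_i(x)+\|a_i(X)\|\big).$$
The lower end is attained by $Z_i=0$ or $Z_i=a_i(X)$, and the upper end by $Z_i=\frac12(a_i(X)+\|a_i(X)\|e)$. Optimizing each neuron separately gives (1), from which the last two claims are immediate. ∎

### 2.3 The Residual Ratio

Branching along $S$ cannot do better than fixing these coordinates exactly. Define
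$$\phi_S=\max_{y\in[-1,1]^S}\hat\phi(\{y\}),\qquad \Delta=\hat\phi(\mathcal X)-\phi_S .$$
By Lemma 2, $\phi^*\le\phi_S\le\hat\phi(\mathcal P)\le\hat\phi(\mathcal X)$, and $\phi_S=\phi^*$ when $s=n$. Theorem 9 will show that $\phi_S=\inf_{\mathcal P}\hat\phi(\mathcal P)$. Thus $\Delta$ is exactly the error that branching along $S$ can remove.

**Definition 3 (Residual ratio).** If $\Delta>0$, the *residual ratio* is
$$\rho(f,\mathcal P)=\frac{\hat\phi(\mathcal P)-\phi_S}{\hat\phi(\mathcal X)-\phi_S}\in[0,1].$$

Unless stated otherwise, $\sup_f$ ranges over networks with $\Delta>0$, of any width, and with any number of inputs besides those in $S$.

## 3 Partitioned SDP Relaxation

### 3.1 Worst-Case Relaxation Bound

In the unpartitioned SDP, the constraints $(P_{xx})_{kk}\le1$ hold strictly at the rank-1 point with $x=0$. By Slater's theorem (Rockafellar, 1970, Theorem 28.2), those with $k\in S$ have optimal multipliers $\nu_k\ge0$. This means that
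$$V(x,F)\le\hat\phi(\mathcal X)+\sum_{k\in S}\nu_k\big(x_k^2+\|F_k\|^2-1\big)\tag{2}$$
whenever $x\in\mathcal X$ and $\|X_k\|\le1$ for all $k\notin S$.

For $\lambda\in\mathbb R_+^S$ and a point $x$ of a part $\mathcal Y$, let
$$A(x)=\sum_{k\in S}\lambda_k\sigma_k(x)^2,\qquad B(x)=1-\sum_{k\in S}\lambda_k(1-x_k^2).$$
The rank-1 gap of Anderson et al. (2025) is $\sum_k\|F_k\|^2$, so $A(x)$ is the largest weighted rank-1 gap available at $x$. For $A\ge0$ and $B\in\mathbb R$, define
$$\Psi(A,B)=\inf_{0<t\le1}\Big(\frac At+tB\Big)=\begin{cases}2\sqrt{AB}&\text{if }A\le B,\\A+B&\text{if }A\ge B.\end{cases}\tag{3}$$
This function is continuous and nondecreasing in both arguments. It is at most $A+B$, and it is at least $2\sqrt{AB}$ when $B\ge0$. Finally, put
$$R_\lambda(\mathcal Y)=\max_{x\in\mathcal Y}\Psi(A(x),B(x)),\qquad R_\lambda(\mathcal P)=\max_{\mathcal Y\in\mathcal P}R_\lambda(\mathcal Y).$$

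**Theorem 4 (Dual bound).** *Let $\Delta'\ge\Delta$ be positive, and let $\lambda=\nu/\Delta'$. Every part satisfies*
$$\hat\phi(\mathcal Y)\le\phi_S+\Delta'R_\lambda(\mathcal Y).$$
*In particular, $\rho(f,\mathcal P)\le R_{\nu/\Delta}(\mathcal P)$.*

*Proof.* Let $(x,F)$ be feasible for $\mathcal Y$, and let $0<t\le1$. Obtain $F^0$ from $F$ by replacing $F_k$ with $0$ for $k\in S$. Obtain $F^1$ by replacing the same vectors with $F_k/t$. Then $F=(1-t)F^0+tF^1$.

The pair $(x,F^0)$ is feasible for the part $\{x_S\}$, so $V(x,F^0)\le\phi_S$. Applying (2) to $(x,F^1)$ gives
$$V(x,F^1)\le\phi_S+\Delta'\big(B(x)+A(x)/t^2\big).$$
Since $V$ is convex in $F$, it follows that $V(x,F)\le\phi_S+\Delta'(A(x)/t+tB(x))$. Take the infimum over $t$ and the maximum over $(x,F)$. ∎

### 3.2 Tightness of the Bound

Minimizing an upper bound need not minimize the error. Here it does in the worst case, because a single network nearly attains the bound on every part.

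**Theorem 5 (Simultaneous tightness).** *For every $\lambda\in\mathbb R_+^S$ and $\epsilon>0$, there is a network with one hidden layer and $6s+1$ inputs such that*
$$|\hat\phi(\mathcal Y)-R_\lambda(\mathcal Y)|\le\epsilon\qquad\text{for every part }\mathcal Y .$$

*Proof.* See Appendix A. ∎

**Corollary 6 (Reduction to a geometric problem).** *For every nonempty family $\mathfrak P$ of partitions along $S$,*
$$\sup_f\ \inf_{\mathcal P\in\mathfrak P}\rho(f,\mathcal P)=\sup_{\lambda\ge0}\ \inf_{\mathcal P\in\mathfrak P}R_\lambda(\mathcal P).$$

*Proof.* Theorem 4 gives "$\le$". For the converse, we may assume $\lambda\ne0$, since $R_0=0$. On singletons $A=0$, so $\max_yR_\lambda(\{y\})=0$. On $\mathcal X$ we have $A+B=1$, so $0<R_\lambda(\mathcal X)\le1$. For small $\epsilon$, the network of Theorem 5 therefore has $|\phi_S|\le\epsilon$ and $0<\Delta\le1+2\epsilon$. Consequently $\rho(f,\mathcal P)\ge(R_\lambda(\mathcal P)-2\epsilon)/(1+2\epsilon)$ for all $\mathcal P$. ∎

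## 4 SDP Branching Schemes

### 4.1 Network-Independent Partitions

The *angular width* of an interval $[l,u]\subseteq[-1,1]$ is $\arccos l-\arccos u$. Let $\theta(\mathcal P)$ be the largest angular width of $[l_k,u_k]$, over all parts of $\mathcal P$ and all $k\in S$.

**Lemma 7 (Angular width).** *Let $[l,u]$ have angular width $\theta$, and let $\eta=\sin(\theta/2)$. Then $(u-t)(t-l)\le\eta^2(1-t^2)$ for all $t$. For each $0<\epsilon<\eta^2$, some $t\in(l,u)$ satisfies $(u-t)(t-l)\ge(\eta^2-\epsilon)(1-t^2)$.*

*Proof.* Write $l=\cos(\alpha+\delta)$ and $u=\cos(\alpha-\delta)$, where $\delta=\theta/2$ and $\delta\le\alpha\le\pi-\delta$. Then $l+u=2\cos\alpha\cos\delta$ and $lu=\cos^2\alpha-\sin^2\delta$, so
$$\eta^2(1-t^2)-(u-t)(t-l)=(t\cos\delta-\cos\alpha)^2 .\tag{4}$$
This proves the first claim.

Since $|\cos\alpha|\le\cos\delta$, some $t_0\in[-1,1]$ has $t_0\cos\delta=\cos\alpha$. At $t=(1-\epsilon)t_0$ we have $1-t^2\ge\epsilon$, and the right side of (4) is at most $\epsilon^2\le\epsilon(1-t^2)$. This gives the second inequality. Its right side is positive, so $t\in(l,u)$. ∎

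**Theorem 8 (Exact guarantee of a partition).** *Every partition along $S$ satisfies*
$$\sup_f\rho(f,\mathcal P)=\sin\frac{\theta(\mathcal P)}2 .$$
*The same holds if the number of inputs is fixed at any $n\ge s$.*

*Proof.* Let $\eta=\sin(\theta(\mathcal P)/2)>0$. For every $\lambda$, Lemma 7 gives $A\le\eta^2(1-B)$ on every part. Taking $t=\eta$ in (3) gives $\Psi(A,B)\le\eta$. Hence $\rho\le\eta$ by Theorem 4.

For the converse, choose a part $\mathcal Y$ and a coordinate $k$ that attain $\theta(\mathcal P)$, and take $t$ from Lemma 7. With $d=x_k-t$ and $M\ge2$, consider the three-neuron network
$$f(x)=2\operatorname{ReLU}(d)-M\operatorname{ReLU}(d)-M\operatorname{ReLU}(-d).\tag{5}$$
By (1), $V\le\|F_k\|-(M-2)|d|$, with equality when $d=0$. Hence $\phi_S=0$, and $\hat\phi(\mathcal X)\to\sqrt{1-t^2}$ as $M\to\infty$. By convexity, $\mathcal Y$ contains a point with $x_k=t$, so $\hat\phi(\mathcal Y)\ge\sqrt{(u_k-t)(t-l_k)}$. Therefore $\sup_f\rho\ge\sqrt{\eta^2-\epsilon}$. ∎

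The *Chebyshev grid of order $q$* cuts each coordinate in $S$ at the points $\cos(j\pi/q)$, $0<j<q$.

**Theorem 9 (Worst-case optimal fixed partition).** *Let $q=\lfloor p^{1/s}\rfloor$. Over all $p$-part partitions,*
$$\min_{\mathcal P}\ \sup_f\rho(f,\mathcal P)=\sin\frac{\pi}{2q},$$
*and the Chebyshev grid of order $q$ attains the minimum. The uniform grid with $q$ intervals per coordinate has $\sup_f\rho=1/\sqrt q$.*

*Proof.* The Chebyshev grid has $q^s\le p$ parts and $\theta=\pi/q$. The set $\{\cos(j\pi/q):0\le j\le q\}^S$ has more than $p$ points. In any $p$-part partition, two of them lie in a common part, which forces $\theta\ge\pi/q$.

In the uniform grid the end intervals have the largest angular width, because $(1-t^2)^{-1/2}$ is even and convex. For $[1-2/q,1]$ we have $\sin^2(\theta/2)=(1-\cos\theta)/2=1/q$. Theorem 8 now gives all the claims. ∎

For example, to guarantee removal of 90% of the error removable along one coordinate, the uniform grid needs 100 parts and the Chebyshev grid needs 16.

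The two grids agree for $q=2$, and this case compares partitions on each individual network. *A single midpoint split gains at least $1-1/\sqrt2$ times as much as any partition along the same coordinate, with any number of parts.* In particular, if the midpoint split gains nothing, then neither does any partition along that coordinate.

**Remark 10.** Theorems 8 and 9 remain true if the SDP on each part is strengthened by constraints on $(P_x,P_{xx})$ that hold for the moments of every distribution on that part. Examples are products of oblique linear constraints. Such constraints only help the upper bound. For the lower bound, take a distribution on two points of $\mathcal Y$, with $x_k=l_k$ and $x_k=u_k$, whose $k$th mean is $t$. Its moments satisfy the added constraints and have $\|F_k\|^2=(u_k-t)(t-l_k)$.

### 4.2 Network-Dependent Partitions

We now allow the partition to be chosen after seeing the network, with unlimited computation. The best guarantee is
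$$\rho_s(p)=\sup_f\ \inf_{p\text{-part }\mathcal P}\rho(f,\mathcal P).$$
The following inequality is the reason that oblique cuts do not improve its leading constant.

**Lemma 11 (Volume of a part).** *If $\mathcal Y\subseteq[-1,1]^S$ is a part with positive volume and centroid $x$, then $\operatorname{vol}(\mathcal Y)\le\prod_{k\in S}2\sigma_k(x)$.*

*Proof.* Both sides scale equally under coordinate-wise affine maps, so assume that the bounding box is $[-1,1]^S$. The function
$$g(y)=\prod_{k\in S}\frac{1-x_k^2}{2(1-x_ky_k)^2}$$
is a probability density on this box. It is log-convex, and hence convex. Jensen's inequality gives $1\ge\int_{\mathcal Y}g\ge\operatorname{vol}(\mathcal Y)g(x)$. Thus $\operatorname{vol}(\mathcal Y)\le\prod_k2(1-x_k^2)\le\prod_k2\sigma_k(x)$. ∎

Define
$$I(\lambda)=\Big(\prod_{k\in S}\sqrt{\lambda_k}\Big)\int_{[-1,1]^S}\big(sB(x)_+\big)^{s/2}\,dx,\qquad \beta_s=\sup_{\lambda\ge0}I(\lambda)^{1/s}.\tag{6}$$

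**Theorem 12 (Worst-case optimal branching).**

1. *If $p<2^s$, then $\rho_s(p)=1$. Moreover, $\rho_s(2^s)=1/\sqrt2$.*
2. *For fixed $s$ and $p\to\infty$, we have $\rho_s(p)=(\beta_s+o(1))p^{-1/s}$. This guarantee is achieved by boxes that depend on the network only through $\nu/\Delta$.*
3. *The constant $\beta_1=1.1996\ldots$ is the positive root of $\beta\tanh\beta=1$. For $s\ge2$, we have $\sqrt{3/2}\le\beta_s\le\pi/2$.*

*Proof.* See Appendix B. ∎

Knowledge of the network thus improves the asymptotic guarantee of the Chebyshev grid by a factor of at most $1.31$.

The lower bounds in Theorem 12 use networks with inputs outside $S$. When every input may be split, we do not determine the exact network-dependent guarantee. The next result shows that, for fixed $q$ and large $n$, the Chebyshev grid is still within a factor $\pi/2+o(1)$ of it.

**Proposition 13 (Branching on all inputs).** *For $s=n\ge2$, there is a two-neuron network on which every $p$-part partition has*
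$$\rho\ge(1-1/n)\big((n-1)p\big)^{-1/(n-1)}.$$
*For $p=q^n$, this bound tends to $1/q$ as $n\to\infty$.*

*Proof.* Let $a(x)=\sum_kx_k$ and $f=2\operatorname{ReLU}(a)-2\operatorname{ReLU}(a)$. By (1), $\phi^*=0$ and $\hat\phi(\mathcal X)=n$. Also $\hat\phi(\mathcal Y)\ge\sum_k\sigma_k(x)$ whenever $x\in\mathcal Y$ and $a(x)=0$.

Project $\mathcal X\cap\{a=0\}$ onto the first $n-1$ coordinates. The image is given by $|\sum_{k<n}x_k|\le1$. Its volume is at least $2^{n-1}/(n-1)$, because a sum of independent uniform variables on $[-1,1]$ is symmetric and unimodal. For some part, the projection of $\mathcal Y\cap\{a=0\}$ has at least a fraction $1/p$ of this volume. Lift the centroid of that projection to a point $x\in\mathcal Y\cap\{a=0\}$. Enlarging a bounding box only increases $\sigma_k$, so Lemma 11 and the AM-GM inequality give $\sum_{k<n}\sigma_k(x)\ge(n-1)((n-1)p)^{-1/(n-1)}$. ∎

## 5 Multi-Layer Networks and the LP Relaxation

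For a deeper network, we use the SDP that imposes the three ReLU constraints at every neuron and the quadratic bounds on the inputs only.

An *input-convex* network (Amos et al., 2017) has nonnegative neuron-to-neuron and output weights. Its biases are arbitrary, and every neuron may read the input with arbitrary weights. Differences of two such networks include all networks with one hidden layer. They also compute all continuous piecewise affine functions, since these are differences of maxima of affine functions (Kripfganz and Schulze, 1987).

**Proposition 14 (Arbitrary depth).** *Theorems 4, 8, 9 and 12 and Corollary 6 hold for differences of input-convex networks of any depth.*

*Proof.* Let $V(x,F)$ be the SDP value with the input vectors fixed. Inequality (2) holds as before, and the lower bounds use networks within this class. It therefore suffices to show that $V$ is convex in $F$ and that $V(x,0)=f(x)$.

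Write the preactivation vector of neuron $i$ as $\hat Z_i=\mu_ie+D_i$ with $D_i\perp e$. We may relax $\|Z_i\|^2=\langle Z_i,\hat Z_i\rangle$ to "$\le$" without changing $V$. Indeed, the diagonal entry $\|Z_i\|^2$ of $P$ occurs in no other linear constraint, and increasing it preserves $P\succeq0$.

Write $2Z_i-\hat Z_i=y_ie+E_i$ with $E_i\perp e$. The constraints become $y_i\ge|\mu_i|$ and $y_i^2+\|E_i\|^2\le\mu_i^2+\|D_i\|^2$. Hence $E_i=O_iD_i$ for some linear map $O_i$ of $e^\perp$ with norm at most one.

Fix these maps. Every $D_i$ is then linear in $F$, and the remaining constraints are
$$\operatorname{ReLU}(\mu_i)\le\bar Z_i\le\tfrac12\Big(\mu_i+\sqrt{\mu_i^2+D_i^\top(I-O_i^\top O_i)D_i}\Big).$$
Both ends are nondecreasing in $\mu_i$. It is therefore optimal to take the upper end throughout the first network and the lower end throughout the subtracted network. The lower ends reproduce the true activations, whatever $F$ is. The upper end is jointly convex in $(\mu_i,D_i)$ and nondecreasing in $\mu_i$, so it is convex in $F$ by induction over the layers.

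Thus $V$ is a supremum, over the maps $O_i$, of convex functions of $F$. When $F=0$, the two ends coincide at every neuron. ∎

**Proposition 15 (Failure of the guarantee).**

1. *For every $p$, there is a network with two inputs and two hidden layers such that every $p$-part partition of $\mathcal X$ has $\rho=1$.*
2. *For the LP relaxation, with tight preactivation bounds recomputed on each part, every fixed partition has $\sup_f\rho=1$ over networks with one hidden layer.*

*Proof.* (1) Let $g=2\operatorname{ReLU}(x_1-x_2)-2\operatorname{ReLU}(x_1-x_2)$, using two neurons, and let $f=-\operatorname{ReLU}(2/p-g)$. Then $\phi_S=\phi^*=-2/p$, and every SDP value is at most $0$.

Some part contains a segment of the diagonal $x_1=x_2$ whose projections have length $2/p$. At its midpoint, take $F_1=-F_2$ of norm $1/p$. By (1), the relaxed value of $g$ can be made $2/p$, and the zero vector is then feasible for the last neuron. Hence $\hat\phi(\mathcal P)=\hat\phi(\mathcal X)=0$.

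(2) Fix $k\in S$. Since finitely many closed parts cover $\mathcal X$, one of them has $l_k<u_k=1$. Take (5) with $M=2$ and $l_k<t<1$. The LP replaces the first ReLU by its chord. Its value is $2(1-t)(t-l_k)/(1-l_k)$ on this part and $1-t^2$ on $\mathcal X$, while $\phi_S=0$. The ratio tends to one as $t\to1$. ∎

## 6 Implementing the Branching Schemes

The Chebyshev scheme requires one change to a bisection code. In normalized coordinates, split $[l,u]$ at
$$\cos\frac{\arccos l+\arccos u}{2}.$$
After $d$ complete rounds on the coordinates in $S$, the residual ratio is at most $\sin(\pi2^{-d-1})$. Midpoint bisection guarantees only $2^{-d/2}$, so asymptotically it needs twice the depth.

The network-dependent scheme uses $\Delta$, which can be estimated at lower-order cost.

1. Solve the unpartitioned SDP and record the multipliers $\nu$.
2. Solve the SDPs on the Chebyshev grid of some order $q\ge2$, and let $G$ be the decrease in value. If $G=0$, then $\Delta=0$ and we stop.
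3. Set $\Delta'=G/(1-\sin(\pi/2q))$, and output the boxes constructed in Appendix B for $\lambda=\nu/\Delta'$.

Theorem 9 gives $\Delta\le\Delta'\le\Delta/(1-\sin(\pi/2q))$. Let $q\to\infty$ with $q^s=o(p)$. By Theorem 4 and Step 3 of Appendix B, the procedure achieves the optimal guarantee $(\beta_s+o(1))p^{-1/s}$ with $(1+o(1))p$ SDPs in total.

## 7 Conclusions

For the SDP relaxation, branching removes a guaranteed percentage of the actual error of every network with one hidden layer, and of every difference of input-convex networks. The guarantee of a fixed partition is determined by its angular width, which makes the Chebyshev grid optimal among all convex partitions. When the partition may depend on the network, the normalized dual multipliers contain all the information that matters in the worst case. Boxes computed from them attain the optimal leading constant.

## Appendix A. Proof of Theorem 5

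We first express $\Psi$ as the value of a vector program. We then turn this program into the SDP of a network through three uniform approximations.

**Step 1: An exact vector program.** Fix parameters $(x,\sigma)\in\mathcal D=[-1,1]^S\times[0,1]^S$. Put
$$A=\sum_k\lambda_k\sigma_k^2,\qquad B=B(x),\qquad\Lambda=\sum_k\lambda_k,\qquad L=\sqrt{1+\Lambda}.$$
For each $k\in S$, the variables are $X_k=x_ke+F_k$, with $F_k\perp e$ and $\|F_k\|\le\sigma_k$, and five *unit* vectors $U_{k1},\dots,U_{k5}$. Abbreviate
$$Y_k=L(U_{k1}-U_{k2}),\qquad v_k=2L^2(1-\bar U_{k5}).$$
We maximize
$$J=1-\Lambda+\sum_k\big(2\sqrt{\lambda_k}\langle X_k,Y_k\rangle-v_k\big)$$
subject to the vector equations
$$U_{k1}+U_{k2}=U_{k3}+U_{k4},\qquad U_{k3}-U_{k4}=U_{k5}-e,\tag{7}$$
and the constraints on the means
$$\bar Y_k=\sqrt{\lambda_k}\,x_k,\qquad\sum_kv_k\ge B(x)+\sum_k\lambda_kx_k^2 .\tag{8}$$
We claim that the optimal value is $\Psi(A,B)$.

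By (7) and the parallelogram law,
$$\|U_{k1}-U_{k2}\|=\|U_{k3}-U_{k4}\|=\|U_{k5}-e\|.$$
Hence $\|Y_k\|^2=v_k$. Write $Y_k=\sqrt{\lambda_k}x_ke+G_k$ with $G_k\perp e$, and let $\tau=(\sum_k\|G_k\|^2)^{1/2}$. The inequality in (8) says that $\tau^2\ge B$. By the Cauchy-Schwarz inequality,
$$J=B+2\sum_k\sqrt{\lambda_k}\langle F_k,G_k\rangle-\tau^2\le B+2\tau\sqrt A-\tau^2 .$$
Subject to $\tau^2\ge B$, the right side is largest at $\tau^2=\max\{A,B\}$, where it equals $\Psi(A,B)$.

To attain this value, choose a unit vector $e'\perp e$ and a unit vector $\alpha\in\mathbb R^S$ with $\sqrt A\,\alpha_k=\sqrt{\lambda_k}\sigma_k$. With the optimal $\tau$, set $F_k=\sigma_ke'$ and $G_k=\tau\alpha_ke'$. Then
$$\|Y_k\|^2\le\Lambda+\max\{\Lambda,1\}\le4L^2 .$$
We can therefore choose a unit vector $U_{k5}$ with $\|U_{k5}-e\|=\|Y_k\|/L$. Choose $C_k$ orthogonal to both $Y_k$ and $U_{k5}-e$, with $\|C_k\|^2=1-\|Y_k\|^2/(4L^2)$. The vectors
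$$U_{k1},U_{k2}=C_k\pm\frac{Y_k}{2L},\qquad U_{k3},U_{k4}=C_k\pm\frac{U_{k5}-e}{2}$$
have unit norm and satisfy (7) and (8). This proves the claim.

**Step 2: Penalizing the constraints.** Let $\Xi=(X,U)$ be the list of all $6s$ vectors, and let $\xi$ be the list of their means. Since $B$ is convex, (8) defines a closed convex set of $\xi$. Write this set as $\{h_j\le0\text{ for all }j\ge1\}$ with affine functions $h_j$. Let $\Pi$ be the sum of the squared norms of the residuals in (7).

For a positive integer $M$, let $H_M(x,\sigma)$ be the maximum of
$$J-M\Pi-M\sum_{j=1}^M\operatorname{ReLU}(h_j(\xi))$$
with (7) and (8) dropped. Substituting $F_k=\sigma_kF_k'$ makes this a maximum over a fixed compact set, so $H_M$ is continuous on $\mathcal D$. Moreover, $H_M\ge H_{M+1}\ge\Psi(A,B)$.

Since $J$ is bounded, every limit point of maximizers as $M\to\infty$ satisfies (7) and (8). Hence $H_M\to\Psi(A,B)$ pointwise. The limit is continuous, so Dini's theorem makes the convergence uniform on $\mathcal D$. Fix $M$ so that the error is at most $\epsilon/3$.

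**Step 3: Completing to a sum of squares.** The expression $J-M\Pi$ is an affine function of $\xi$ plus a form $\sum_{i,j}K_{ij}\langle\Xi_i,\Xi_j\rangle$. Here $K$ is symmetric, independent of $(x,\sigma)$, and zero on the block indexed by $X$. Add
$$\delta\sum_k\|X_k\|^2+M'\sum_{k,j}\big(\|U_{kj}\|^2-1\big),\qquad\delta=\frac{\epsilon}{6s}.$$
Since $\|X_k\|^2\le2$, this changes the value by at most $\epsilon/3$. By the Schur complement criterion, the new coefficient matrix is positive definite for large $M'$. The objective then has the form
$$\sum_r\|g_r(\Xi)\|^2+h_0(\xi)-M\sum_{j=1}^M\operatorname{ReLU}(h_j(\xi)),\tag{9}$$
with finitely many linear forms $g_r$ and an affine function $h_0$.

We may now relax $\|U_{kj}\|=1$ to $\|U_{kj}\|\le1$. Indeed, short vectors can be extended to unit length along new, mutually orthogonal directions. This preserves $\xi$ and does not decrease (9).

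**Step 4: Constructing the network.** Introduce one more vector $U_0$, with $\|U_0\|\le1$ and mean $\xi_0$. For $T>0$, the parallelogram law gives
$$T\big(\|g_r(\Xi)+TU_0\|+\|g_r(\Xi)-TU_0\|\big)-2T^2\le2T\sqrt{T^2+\|g_r(\Xi)\|^2}-2T^2 .\tag{10}$$
Equality holds for all $r$ at once if $U_0$ is a unit vector orthogonal to $\Xi$. As $T\to\infty$, the right side tends to $\|g_r(\Xi)\|^2$ uniformly on bounded sets. For large $T$, replacing each square in (9) by the left side of (10) therefore changes the optimal value by at most $\epsilon/3$, uniformly on $\mathcal D$.

The resulting objective is the function (1) of a network with inputs $(\xi,\xi_0)$:

- The neuron $2T\operatorname{ReLU}(g_r(\xi)\pm T\xi_0)$ contributes $T\|g_r(\Xi)\pm TU_0\|$, plus an affine function of the means.
- The terms $-M\operatorname{ReLU}(h_j(\xi))$ are neurons with negative output weights.
- The remaining affine function $h$ is contributed by $\operatorname{ReLU}(C)-\operatorname{ReLU}(C-h)$, for a large constant $C$.

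By Lemma 2, $\hat\phi(\mathcal Y)$ is the maximum over $x\in\mathcal Y$ of the value of this last program at the parameters $(x,\sigma(x))\in\mathcal D$. It is therefore within $\epsilon$ of $R_\lambda(\mathcal Y)$. ∎

## Appendix B. Proof of Theorem 12

By Corollary 6, $\rho_s(p)=\sup_\lambda\inf_{\mathcal P}R_\lambda(\mathcal P)$. All points and volumes below refer to $[-1,1]^S$.

**Step 1: At most $2^s$ parts.** For small $\epsilon>0$, take
$$\lambda_k=\frac{1}{2s\epsilon(2-\epsilon)}\ge1\qquad\text{for all }k.$$
Suppose that a part contains two vertices of the cube. At their midpoint $\sigma_k^2=1-x_k^2$ for all $k$, so $A+B=1$ and $A\ge1$. Hence $\Psi=1$. Such a part exists whenever $p<2^s$.

If $p=2^s$ and no such part exists, then every part contains exactly one vertex. Some part contains both the origin and a vertex $v$. At $x=(1-\epsilon)v$ we have $B=1/2$ and $\sigma_k^2\ge\epsilon(1-\epsilon)$. Therefore
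$$\Psi\ge2\sqrt{AB}\ge\sqrt{\frac{1-\epsilon}{2-\epsilon}}.$$
Letting $\epsilon\to0$ gives $\rho_s(2^s)\ge1/\sqrt2$. Theorem 9 gives the reverse inequality.

**Step 2: Asymptotic lower bound.** Fix $\lambda$ with positive entries, since otherwise $I(\lambda)=0$. Consider a sequence of $p$-part partitions with $p\to\infty$, and write $r=R_\lambda(\mathcal P)$. We show that $\liminf pr^s\ge I(\lambda)$. After passing to a subsequence, we may assume that $pr^s$ is bounded, so $r\to0$.

Fix $\kappa>0$. Choose $\tau\in(0,1]$ so that $B$ changes by at most $\kappa$ over any $\ell_\infty$-distance of at most $2\tau$. Suppose that a part $\mathcal Y$ contains a point $y$ with $B(y)\ge2\kappa$. For $x\in\mathcal Y$, the point $y'=(1-\tau)y+\tau x$ has $B(y')\ge\kappa$. It also has $A(y')\ge\tau A(x)$, because $A$ is concave and nonnegative on $\mathcal Y$. Hence
$$r\ge2\sqrt{\kappa\tau A(x)}.$$
Choosing $x$ with $x_k=(l_k+u_k)/2$ gives $u_k-l_k\le r/\sqrt{\kappa\tau\lambda_k}$. Thus all such parts have diameter $O(r)$.

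Suppose in addition that $\mathcal Y$ has positive volume, and let $x$ be its centroid. For small $r$ we have $B(x)>0$. The AM-GM inequality and Lemma 11 give
$$r^s\ge\big(4A(x)B(x)\big)^{s/2}\ge\big(sB(x)\big)^{s/2}\prod_k2\sqrt{\lambda_k}\,\sigma_k(x)\ge\big(sB(x)\big)^{s/2}\Big(\prod_k\sqrt{\lambda_k}\Big)\operatorname{vol}(\mathcal Y).$$
These parts cover $\{B\ge2\kappa\}$ up to a null set, and $B$ is constant on each of them up to a factor $1+o(1)$. Summing over them gives
$$\liminf pr^s\ge\Big(\prod_k\sqrt{\lambda_k}\Big)\int_{\{B\ge2\kappa\}}(sB)^{s/2}.$$
Let $\kappa\to0$ and take the supremum over $\lambda$. This proves $\liminf p^{1/s}\rho_s(p)\ge\beta_s$. Together with Theorem 9, it also shows that $\beta_s\le\pi/2$.

**Step 3: Construction of the boxes.** The estimates in this step are uniform in $\lambda$. Fix an integer $N\ge1$. Let $\gamma_k=\sqrt{1-1/\lambda_k}$ if $\lambda_k>1$, and $\gamma_k=0$ otherwise. Cut coordinate $k$ at $\pm\gamma_k$ and at all $t$ with
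$$\lambda_k(1-t^2)\in\{1/N,2/N,\dots,1\}.$$
This produces at most $(2N+2)^s$ coarse boxes.

Suppose that a coarse box has a side $[-\gamma_k,\gamma_k]$ with $\gamma_k>0$. On this box $\lambda_k(1-x_k^2-\sigma_k^2)=1$. The corresponding terms for the other coordinates are nonnegative, so $\Psi\le A+B\le0$. We leave such boxes undivided.

Let $Q$ be any other coarse box, with side lengths $h_k$. Its $k$th side lies on one side of $0$, and $\lambda_kt^2$ varies by at most $1/N$ along it. Hence $\lambda_kh_k^2\le1$, and $B$ varies by at most $s/N$ on $Q$. Put $B_Q=\max_QB_++1/N\le2$.

Given $0<r\le2/N$, divide the $k$th side of $Q$ into
$$\Big\lfloor h_k\sqrt{sB_Q\lambda_k}\,/\,r\Big\rfloor+1$$
equal pieces. Each resulting box has $A\le r^2/(4B_Q)\le B_Q$ and $B\le B_Q$. By monotonicity of $\Psi$, it has $R_\lambda\le r$. The total number of boxes is at most
$$r^{-s}\Big(\prod_k\sqrt{\lambda_k}\Big)\sum_Q(sB_Q)^{s/2}\operatorname{vol}(Q)+O_{s,N}(r^{1-s}).$$
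On $Q$ we have $B_Q\le B_++(s+1)/N$. Moreover,
$$\Big(\prod_k\sqrt{\lambda_k}\Big)\sum_Q\operatorname{vol}(Q)=\prod_k2\sqrt{\lambda_k}(1-\gamma_k)\le2^s .$$
By uniform continuity of $t\mapsto t^{s/2}$ on $[0,2]$, the number of boxes is therefore at most
$$(\beta_s^s+\epsilon_N)r^{-s}+O_{s,N}(r^{1-s}),$$
where $\epsilon_N\to0$ independently of $\lambda$. Given $\epsilon>0$, choose $N$ large and set $r=(\beta_s+\epsilon)p^{-1/s}$. For all large $p$, this number is at most $p$ for every $\lambda$. This proves part 2.

**Step 4: The constants.** Let $s=1$. If $\lambda\ge1$, put $\gamma=\sqrt{1-1/\lambda}$. Then $\sqrt{\lambda B(x)_+}$ vanishes for $|x|\le\gamma$ and is at most $\lambda|x|$ elsewhere. Hence $I(\lambda)\le\lambda(1-\gamma^2)=1$.

If $\lambda=\tanh^2y<1$ with $y\ge0$, direct integration gives
$$I(\lambda)=2\sqrt\lambda\int_0^1\sqrt{1-\lambda+\lambda x^2}\,dx=\tanh y+y\operatorname{sech}^2y .$$
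The derivative in $y$ is $2\operatorname{sech}^2y\,(1-y\tanh y)$. The maximum therefore occurs at the root $\beta$ of $\beta\tanh\beta=1$, and equals $1/\beta+\beta(1-1/\beta^2)=\beta>1$.

For $s\ge2$, take $\lambda_k=3/(4s)$. Then $B$ is positive and has mean $1/2$ over the cube. Jensen's inequality gives $I(\lambda)\ge2^s(3/8)^{s/2}$, so $\beta_s\ge\sqrt{3/2}$. ∎

## References

- B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- B. G. Anderson, Z. Ma, J. Li, and S. Sojoudi. Towards optimal branching of linear and semidefinite relaxations for neural network robustness certification. *JMLR* 26, 2025. arXiv:2101.09306.
- H.-M. Chiu, H. Li, H. Zhang, and R. Y. Zhang. Affine-image propagation for tight and scalable neural network verification. *NeurIPS*, 2026. arXiv:2611.26978.
- S. S. Dey, D. Han, and Y. Wang. Extreme strong branching for QCQPs. arXiv:2510.20650, 2025.
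- M. Dubiner. The theory of multi-dimensional polynomial approximation. *Journal d'Analyse Mathématique* 67, 1995.
- R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.
- R. Kannan and P. I. Barton. Convergence-order analysis of branch-and-bound algorithms for constrained problems. *Journal of Global Optimization* 71, 2018.
- G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- A. Kripfganz and R. Schulze. Piecewise affine functions as a difference of two convex functions. *Optimization* 18, 1987.
- Z. Ma and S. Sojoudi. A sequential framework towards an exact SDP verification of neural networks. *IEEE DSAA*, 2021. arXiv:2010.08603.
- J. Park and S. Boyd. Concave quadratic cuts for mixed-integer quadratic problems, 2018. arXiv:1510.06421.
- F. Piazzon and M. Vianello. A note on total degree polynomial optimization by Chebyshev grids. *Optimization Letters* 12, 2018.
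- A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- E. Speakman and J. Lee. On branching-point selection for trilinear monomials in spatial branch-and-bound: the hull relaxation. *Journal of Global Optimization* 72, 2018.
- R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2020. arXiv:2006.06759.
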